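\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Log}{\operatorname{Log}}

\begin{document}

\title{\bf An Exact Likelihood for Multiple-Output Quantile Regression and the Necessity of Ellipsoidal Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian inference for directional quantiles has relied on working likelihoods that do not describe a distribution of the response. This paper gives an exact likelihood. Take a smooth, strictly nested family of ellipsoids whose centers and shapes vary with depth. An explicit function is non-negative precisely when the ellipsoids are Tukey depth contours at prescribed levels, and it is then the only density with those contours. The levels can always be assigned so that this holds. The result is a class of regression models in which every quantile of every linear combination of the outputs is linear in the covariates, with effects that depend on depth.

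For responses with a density and bounded connected support, ellipsoids are also necessary in two senses. If a covariate $x$ shifts the $\tau$-quantile of every projection $u'Y$ by $xu'b(\tau)$, and each coordinate of $b$ is strictly monotone for $\tau<1/2$, then all contours are ellipsoids. If slopes can be varied freely from level to level, then every contour affected by the covariate is an ellipsoid. For the same responses, the model of Hallin, Paindaveine and \v{S}iman can be correctly specified with freely varying coefficients only if one linear map makes all baseline contours spheres, which need not be concentric. In smooth, correctly specified, finite-dimensional submodels the posterior gives asymptotically valid bands for all contours at once.
\end{abstract}

\section{Introduction}

Single-output linear quantile regression (Koenker and Bassett, 1978) is a complete statistical model. Any family of non-crossing quantile planes defines a conditional distribution, and its density is the reciprocal of the derivative of the quantile function. A Bayesian may therefore replace the asymmetric Laplace working likelihood of Yu and Moyeed (2001) with the true likelihood, as in Tokdar and Kadane (2012) and Yang and Tokdar (2017).

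The directional quantiles of Hallin, Paindaveine and \v{S}iman (2010) and Kong and Mizera (2012) extend quantile regression to several outputs. Their envelopes are the Tukey depth contours. Guggisberg (2019) gave these quantiles a Bayesian treatment, with a working likelihood for each direction and depth and a prior elicited from spherical contours. That paper interprets shifts of the individual contours as effects on central and extreme subpopulations. This raises two questions. Which contours, and which depth-specific effects, can come from a distribution at all? When they do, what is the likelihood?

Non-crossing is no longer enough, because the quantiles in different directions must all belong to projections of one random vector.\footnote{The same obstruction prevents the sliced Wasserstein space from being geodesic (Kitagawa and Takatsu, 2023; Park and Slep\v{c}ev, 2023).} Hallin et al.\ (2015) note that linear regression contours are in general averages over the covariate space, and the exception they name is the pure location model. Smooth contours are known to determine the distribution (Kong and Zuo, 2010), and concentric homothetic ellipsoids correspond to elliptical distributions (Nagy, Sch\"utt and Werner, 2019). These results do not say which contours can be prescribed. Vector quantile regression (Carlier, Chernozhukov and Galichon, 2016) is a complete model, but for a different notion of quantile.

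This paper finds that ellipsoids are central to both questions. Theorem \ref{thm:exist} gives the density of a distribution whose contours are a smooth nested family of ellipsoids with depth-dependent centers and shapes. Theorem \ref{thm:rigid} is a converse for bounded responses with a density and connected support, and it assumes no smoothness of the contours. Monotone depth-dependent shifts of the projection quantiles force all contours to be ellipsoids. Slopes that are free at each level force the affected contours to be ellipsoids. Theorem \ref{thm:hps} applies this to the model used by Guggisberg (2019). It shows that spherical contours, adopted there for ease of elicitation, are necessary up to a linear map if the model is to be correct with freely varying coefficients.

Theorem \ref{thm:bvm} shows that, in finite-dimensional submodels that contain the truth, the exact posterior needs no sandwich correction. The model is then used to examine the `no child left behind' reading of contour plots. Every contour can move up and to the right while the share of students passing both tests falls.

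\section{Exact multiple-output quantile regression}

This section presents the likelihood (Section \ref{sec:lik}), the necessity of ellipsoids (Section \ref{sec:lin}), the consequences for the unconditional model (Section \ref{sec:unc}) and posterior inference (Section \ref{sec:prior}). Proofs are in the appendices.

Let $Y\in\R^k$ with $k\ge2$. A prime denotes a transpose, a dot denotes a derivative, and $\|u\|_\Sigma=(u'\Sigma u)^{1/2}$. Write $Q(\tau,u)$ for the $\tau$-quantile of $u'Y$, and $Q(\tau,u|x)$ for its conditional version. The Tukey depth of $y$ is $\inf_{u\ne0}\Pr(u'Y\le u'y)$. The set of points with depth at least $\tau$ is
\begin{equation}\label{eq:region}
D(\tau)=\bigcap_{u\neq0}\{y:u'y\ge Q(\tau,u)\},
\end{equation}
and its boundary is the $\tau$-contour.

\subsection{The likelihood}\label{sec:lik}

For $s\ge0$ let $\mu(s)\in\R^k$ and let $\Sigma(s)$ be positive definite. Define
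\[
\Omega(y,s)=s-(y-\mu(s))'\Sigma(s)^{-1}(y-\mu(s)),\qquad J(y,s)=\partial_s\Omega(y,s),
\]
and the ellipsoids $E_s=\{y:\Omega(y,s)\ge0\}$.

\begin{assumption}\label{ass:sys}
The functions $\mu$ and $\Sigma$ are smooth on $[0,\infty)$ and constant on some $[R,\infty)$, and $J(y,s)>0$ whenever $\Omega(y,s)=0$.
\end{assumption}

The condition on $J$ says that the ellipsoids expand at positive speed, so it is the non-crossing condition. Each $y$ lies on the boundary of exactly one ellipsoid, whose index is written $s(y)$. The next assumption attaches a depth to each ellipsoid.

\begin{assumption}\label{ass:gen}
A scalar variable $Z$ has density $g(z^2)$. The function $g$ is smooth on $[0,\infty)$, positive on $[0,s_*)$ and zero from $s_*$ on, where $0<s_*\le\infty$. It and its derivatives decay exponentially.
\end{assumption}

Let $z_\tau$ be the $\tau$-quantile of $Z$. The aim is to make $E_{z_\tau^2}$ the region of depth $\tau$. The triple $(\mu,\Sigma,g)$ is called a \emph{system}. Two useful families are
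\begin{equation}\label{eq:gens}
g(s)\propto e^{-\lambda s}\qquad\text{and}\qquad g(s)\propto e^{-\lambda/(s_*-s)}1_{(s<s_*)},\qquad\lambda>0.
\end{equation}

Put $m=\lfloor k/2\rfloor$. For odd $k$ define
\begin{equation}\label{eq:dens}
f(y)=\frac1{\pi^m}\left[\Big(-\frac1J\,\partial_s\Big)^m\frac{g(s)}{J(y,s)\,|\Sigma(s)|^{1/2}}\right]_{s=s(y)} .
\end{equation}
For even $k$, add a coordinate by using the center $(\mu',0)'$ and the matrix $\operatorname{diag}(\Sigma,\sigma^2)$. Appendix \ref{app:exist} shows that $\sigma^2(s)$ can be chosen so that this \emph{lift} satisfies Assumption \ref{ass:sys}. Define $f$ by integrating the added coordinate out of (\ref{eq:dens}). The result does not depend on the lift. For example, if $k=2$ and $J(\cdot,s)>0$ throughout $E_s$ for every $s$, one may take $\sigma=1$, and
\begin{equation}\label{eq:dens2}
f(y)=-\frac1\pi\int_{s(y)}^\infty\frac1{\sqrt{\Omega(y,s)}}\;\partial_s\frac{g(s)}{J(y,s)\,|\Sigma(s)|^{1/2}}\,ds .
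\end{equation}
A system is \emph{strictly admissible} if $f(y)\ge c\sum_{j=0}^m|g^{(j)}(s(y))|$ for all $y$ and some $c>0$. For even $k$ this is required of some lift.

\begin{theorem}\label{thm:exist}
Suppose Assumptions \ref{ass:sys} and \ref{ass:gen} hold.

a) A distribution with $D(\tau)=E_{z_\tau^2}$ for all $\tau\in(0,1/2]$ exists if and only if $f\ge0$. It is then unique, has density $f$, and satisfies $Q(\tau,u)=q(z_\tau,u)$ for all $\tau$ and $u$, where
\[
q(z,u)=u'\mu(z^2)+z\|u\|_{\Sigma(z^2)} .
\]

b) For every $(\mu,\Sigma)$ and either family in (\ref{eq:gens}), the system is strictly admissible for all large $\lambda$. One $\lambda$ serves for all members of a smooth, compactly indexed family with a common $R$.

c) Strict admissibility is preserved by smooth perturbations of $(\mu,\Sigma)$ that are constant beyond a fixed point and sufficiently small in $C^{m+1}$.
\end{theorem}

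With $m=0$, formula (\ref{eq:dens}) is the single-output likelihood. With constant $\mu$ and $\Sigma$ it is the classical relation between an elliptical density and its marginal (Eaton, 1981). In general the distribution is skewed, and the correlation implied by its quantiles changes with depth. Its projection quantiles and its depth function remain explicit.

Part b) places no restriction on the geometry beyond Assumption \ref{ass:sys}. A large $\lambda$ does, however, assign small depths to the outer ellipsoids. When the depths are fixed in advance, part a) is the criterion. The proof writes $f$ as a superposition of wave kernels, one for each ellipsoid. In odd dimensions each kernel is carried by its own contour (Huygens' principle), which is why (\ref{eq:dens}) is local.

\subsection{Linear regression and the necessity of ellipsoids}\label{sec:lin}

For covariates $x\in\R^p$, take the system with center $\mu(s)+B(s)x$ and matrix $(1+\delta(s)'x)^2\Sigma(s)$, where $1+\delta(s)'x>0$. Whenever it is admissible,
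\begin{equation}\label{eq:model}
Q(\tau,u|x)=q(z_\tau,u)+\big\{u'B(z_\tau^2)+z_\tau\|u\|_{\Sigma(z_\tau^2)}\,\delta(z_\tau^2)'\big\}x .
\end{equation}
Linear quantile regression is thus correctly specified for every linear combination of the outputs and at every level. Each contour has its own location coefficient $B$ and its own scale coefficient $\delta$. By Theorem \ref{thm:exist}b, smooth tubes of this form that satisfy Assumption \ref{ass:sys} over a compact covariate set are conditional Tukey contours for a suitable $g$.

It is natural to look for such models with contours of other shapes. The next theorem shows why the search fails for bounded responses. From here to the end of Section \ref{sec:unc} the covariate is a scalar in an open interval around zero.\footnote{With several covariates, apply the results along a line in the covariate space.} The law at $x=0$ is the \emph{baseline}, and $Q(\tau,u)=Q(\tau,u|0)$.

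\begin{assumption}\label{ass:bdd}
For each $x$, the law of $Y$ has a density and bounded connected support.
\end{assumption}

This is the conditional form of the continuity and boundedness assumptions in Guggisberg (2019). It holds for strictly admissible systems with $s_*<\infty$.

Let $\Psi$ be the set of smooth functions on $(0,1)$ that satisfy $\psi(\tau)=\psi(1-\tau)$ and vanish near $0$, $1/2$ and $1$. Call a slope $b(\tau,u)$ \emph{free} at a baseline if, for each $\psi\in\Psi$, the function $Q(\tau,u)+x\psi(\tau)b(\tau,u)$ is the conditional quantile function of a model satisfying Assumption \ref{ass:bdd} on some interval around zero. The interval may depend on $\psi$. Freedom means that the effect can be adjusted at some depths without changing it at the others. A prior that is specified level by level presupposes this.

\begin{theorem}\label{thm:rigid}
Suppose Assumption \ref{ass:bdd} holds.

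a) Suppose $Q(\tau,u|x)=Q(\tau,u)+x\,u'b(\tau)$ for all $\tau,u,x$. Suppose $e'b(\tau)$ is strictly monotone on $(0,1/2)$ for $k$ linearly independent vectors $e$, or for one vector if $k=2$. Then for every $\tau<1/2$ there are a vector $\mu_\tau$ and a positive definite matrix $S_\tau$ with
\begin{equation}\label{eq:ell}
Q(\tau,u)=u'\mu_\tau-\|u\|_{S_\tau}\quad\text{for all }u.
\end{equation}
In particular, every conditional contour with $\tau<1/2$ is an ellipsoid.

b) Suppose the slope $b(\tau,u)$ is free. Then at every $\tau<1/2$ with $b(\tau,\cdot)\not\equiv0$, equation (\ref{eq:ell}) holds and $b(\tau,u)=u'\nu_\tau-\kappa_\tau\|u\|_{S_\tau}$ for some $\nu_\tau\in\R^k$ and $\kappa_\tau\in\R$.
\end{theorem}

Part a) concerns a single regression. A constant $b$ is possible at every baseline, since it gives a location model. Once the effect on each output increases or decreases strictly with depth, only ellipsoids remain. Part b) says that free slopes have the form (\ref{eq:model}): the covariate can move a contour and rescale it, but cannot change its shape.

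Conversely, by Theorem \ref{thm:exist}c, a strictly admissible baseline with $s_*<\infty$ supports every smooth slope of the form (\ref{eq:model}) for $x$ near zero, and these slopes are free. So, apart from smoothness and strictness, (\ref{eq:model}) is the whole class of bounded linear models with free slopes at the levels where the covariate acts. Some tail restriction is needed, because at a Cauchy baseline every smooth slope is free (Appendix \ref{app:tails}).

Both proofs start from the fact that $E(u'Y)^n$ is a polynomial in $u$. This constrains integrals over all levels, and the task is to separate the levels. In part b) the function $\psi$ does so. In part a) no such function is available, and the indicator of a set of levels is recovered from the logarithms of elements of a Banach algebra generated by the quantiles.

\subsection{Unconditional regression}\label{sec:unc}

Let $\rho_\tau(t)=t(\tau-1_{(t<0)})$. The conditional directional quantile for a unit vector $u$ is the hyperplane $\{c'y=a\}$ that minimizes $E[\rho_\tau(c'Y-a)|x]$ subject to $c'u=1$. It is unique under Assumption \ref{ass:bdd} (Hallin et al., 2010). The unconditional model takes $c$ to be constant in $x$ and $a$ to be affine in $x$. Call it \emph{correctly specified} if the conditional minimizer has this form for all $\tau$ and $u$. Define
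\[
\Lambda_\tau(c|x)=\min_aE[\rho_\tau(c'Y-a)|x].
\]

\begin{theorem}\label{thm:hps}
Suppose Assumption \ref{ass:bdd} holds.

a) The unconditional model is correctly specified if and only if $E[Y|x]$ is affine and $\Lambda_\tau(c|x)=(1+x\gamma(\tau))\Lambda_\tau(c|0)$ for a scalar function $\gamma$.

b) Suppose that, at a given baseline, every $\gamma\in\Psi$ occurs in a correctly specified model on some interval around zero. Then (\ref{eq:ell}) holds for all $\tau<1/2$, and all the matrices $S_\tau$ are multiples of one matrix.

c) Conversely, every $\gamma\in\Psi$ occurs in this way at each strictly admissible baseline with $s_*<\infty$ whose matrices $\Sigma(s)$ are multiples of one matrix. The center $\mu(s)$ need not be constant.
\end{theorem}

Guggisberg (2019) centers the prior on a hypothesis under which every hyperplane is orthogonal to its direction and the contours are spheres about the Tukey median. A footnote there asks whether the hypothesis is necessary for spherical contours. If a spherical contour may have any center, it is not, because Theorem \ref{thm:exist} produces spheres with different centers. Theorem \ref{thm:hps} shows that sphericity itself, up to a linear map, is what a correct model with free coefficients requires.

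\subsection{Choice of prior and credible bands}\label{sec:prior}

The parameters of (\ref{eq:model}) are the contours themselves, so a prior can be elicited from their centers, radii and shapes. One may expand $\mu$, $\Sigma$, $B$ and $\delta$ in a basis and restrict a prior on the coefficients to strictly admissible values. By Theorem \ref{thm:exist}c these values form an open set. The likelihood is $\prod_if_\theta(Y_i|X_i)$.

\begin{assumption}\label{ass:par}
The function $g$ is proportional to $e^{-\lambda s}$. The systems are indexed by $(x,\theta)$ in a compact set $\mathcal X\times\Theta$, are jointly smooth, share one $R$ and are strictly admissible. The pairs $(Y_i,X_i)$ are i.i.d.\ from the model at an interior point $\theta_0$ of $\Theta\subset\R^d$. The law of $X$ has support $\mathcal X$ and does not involve $\theta$. The map $\theta\mapsto q_\theta(\cdot,\cdot|\cdot)$ and its derivative at $\theta_0$ are injective. The prior has a density that is continuous and positive at $\theta_0$.
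\end{assumption}

Let $\|q\|_*$ be the supremum of $|q(z,u|x)|/(1+|z|)$ over $z\in\R$, $|u|=1$ and $x\in\mathcal X$. Let $\hat\theta$ be the coordinatewise posterior median, and let $r_n$ be the posterior $(1-\alpha)$-quantile of $\|q_\theta-q_{\hat\theta}\|_*$, where $0<\alpha<1$.

\begin{theorem}\label{thm:bvm}
Under Assumption \ref{ass:par} the Fisher information $I$ at $\theta_0$ is nonsingular. The posterior of $\sqrt n(\theta-\hat\theta)$ converges to $N(0,I^{-1})$ in total variation, in probability, and
\[
\Pr\big(\|q_{\theta_0}-q_{\hat\theta}\|_*\le r_n\big)\to1-\alpha .
\]
\end{theorem}

By (\ref{eq:region}), one band covers the contours at all depths and covariate values. Given the likelihood, the proof is an application of standard parametric theory.

\section{Application}

Let $Y_1$ and $Y_2$ be standardized mathematics and reading scores, and let $x$ measure a treatment such as a reduction in class size. With one output, a rise in every quantile is compatible with no student being harmed. Guggisberg (2019) reads an upward shift of the bivariate contours in a similar way. Ordering all positive combinations is known to be weaker than multivariate stochastic ordering (Davidov and Peddada, 2013). The exact model shows that the gap occurs even for circular contours and linear effects.

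\begin{proposition}\label{prop:child}
Fix a passing score $-c<0$. There is a model (\ref{eq:model}) with a standard bivariate normal baseline such that, for all small $x>0$, the following hold. Each contour is its baseline circle translated by a positive multiple of $(1,1)'$. Every quantile of $u'Y$ exceeds its baseline value for every nonzero $u\ge0$. Yet $\Pr(Y_1>-c,\,Y_2>-c\,|\,x)$ is below its baseline value.
\end{proposition}

In this model a positive fraction of students lose in at least one subject, however treated and untreated outcomes are paired. A claim about joint outcomes therefore needs more than a contour plot. With an exact likelihood, the posterior of such a probability can be computed directly.

\section{Conclusion}

Smooth ellipsoidal contours with depth-specific centers, shapes and regression coefficients have an explicit likelihood whenever they are feasible. For responses satisfying Assumption \ref{ass:bdd}, monotone depth-dependent shifts and free slopes both require ellipsoids.

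The paper does not classify single linear models that meet neither hypothesis of Theorem \ref{thm:rigid}. Theorem \ref{thm:bvm} is finite-dimensional and assumes that the model is correct, so the working likelihood keeps its role when the contours are not ellipsoids. Priors with a growing number of basis functions and a numerical study are left for future work.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

For each $y$, $\Omega(y,0)\le0$ and $\Omega(y,s)\to\infty$ as $s\to\infty$, and the derivative in $s$ is positive at every zero. The zero $s(y)$ is therefore unique and smooth in $y$, and the ellipsoids are strictly nested. At the point $y=\mu(z^2)+z\Sigma(z^2)u/\|u\|_{\Sigma(z^2)}$, which lies on $\partial E_{z^2}$, differentiation gives
\[
\partial_zq(z,u)=\|u\|_{\Sigma(z^2)}J(y,z^2)>0.
\]
Thus $q(z_\tau,u)$ is the $\tau$-quantile of $q(Z,u)$.

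\begin{lemma}\label{lem:ft}
The function $f$ is integrable and $\int e^{iu'y}f(y)\,dy=\int e^{iq(z,u)}g(z^2)\,dz$.
\end{lemma}

\begin{proof}
First let $k=2m+1$. By compactness for $s\le R$, and because $J=1$ for $s\ge R$, there is an $\epsilon_0>0$ such that $J$ is bounded away from zero on $\{0\le\Omega\le\epsilon_0\}$. Hence $\Omega(y,\cdot)$ passes through $[0,\epsilon_0]$ exactly once. Let $\eta$ be a smooth probability density with compact support in $(0,\epsilon)$, where $\epsilon<\epsilon_0$, and set
\[
f_\eta(y)=\pi^{-m}\int_0^\infty g(s)|\Sigma(s)|^{-1/2}\eta^{(m)}(\Omega(y,s))\,ds .
\]
For $j\ge1$, polar coordinates give $\int_{\R^2}\eta^{(j)}(t-|v|^2)\,dv=\pi\eta^{(j-1)}(t)$. For fixed $s$, substitute $y=\mu+\Sigma^{1/2}w$. Let $z$ be the coordinate of $w$ along $\Sigma^{1/2}u$, and integrate out the other $2m$ coordinates in pairs. By Fubini's theorem,
\[
\int e^{iu'y}f_\eta(y)\,dy=\iint g(s)\,\eta(s-z^2)\,e^{iu'\mu(s)+iz\|u\|_{\Sigma(s)}}\,ds\,dz .
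\]
As $\epsilon\to0$ the right side tends to $\int e^{iq(z,u)}g(z^2)\,dz$.

Let $G(y,s)$ be the right side of (\ref{eq:dens}) before $s$ is set to $s(y)$. Since $\eta^{(m)}(\Omega)=(J^{-1}\partial_s)^m\eta(\Omega)$, integrating by parts $m$ times gives
\[
f_\eta(y)=\int G(y,s)\,\eta(\Omega)J\,ds,\qquad\text{where}\quad\int\eta(\Omega)J\,ds=1 .
\]
There are no boundary terms because $\Omega(y,0)\le0$. So $f_\eta\to f$ pointwise. On $\{0\le\Omega\le\epsilon_0\}$ we have $|G|\le Ce^{-cs}$ and $s\ge c|y|^2-C$ for positive constants $c,C$. Dominated convergence finishes the odd case.

Now let $k$ be even, and put $\kappa=\partial_s\log\sigma^2$. In the lift, $\Omega$ is replaced by $\Omega-t^2/\sigma^2$, where $t$ is the added coordinate. At a zero, its derivative in $s$ is $J+\kappa\Omega$, with $\Omega\ge0$. This is positive if $\kappa$ is non-negative, compactly supported and large enough on $[0,R]$. Apply the odd case to the vector $(u',0)'$. The resulting formula does not involve $\sigma$, so neither does $f$. When $k=2$ and $\sigma=1$, the substitution $t=\pm\sqrt{\Omega(y,s)}$ gives (\ref{eq:dens2}).
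\end{proof}

\emph{Part a).} Suppose $f\ge0$. Since $Z$ is symmetric, $q(Z,tu)$ has the law of $tq(Z,u)$ for every real $t$. Lemma \ref{lem:ft} then shows that $f$ is a probability density under which $u'Y$ has the law of $q(Z,u)$. For $\tau\le1/2$, $q(z_\tau,u)$ is the minimum of $u'y$ over $E_{z_\tau^2}$. Thus (\ref{eq:region}) gives $D(\tau)=E_{z_\tau^2}$.

Conversely, suppose some distribution has these regions. The argument follows Kong and Zuo (2010). Fix $\tau<1/2$ and a unit vector $u$, and let $y$ minimize $u'y$ over $E_{z_\tau^2}$. The depth of $y$ is $\tau$, so $\Pr(u'Y\le u'y)\ge\tau$. There are also unit vectors $u_n\to v$ with $\Pr(u_n'Y\le u_n'y)\to\tau$, and Fatou's lemma gives $\Pr(v'Y<v'y)\le\tau$. This open halfspace contains no interior point of the ellipsoid, since those points have depth above $\tau$. The ellipsoid is smooth, so $v=u$.

Hence $q(z_\tau,u)$ is a $\tau$-quantile of $u'Y$. Replacing $u$ by $-u$ covers $\tau>1/2$. So $u'Y$ has the law of $q(Z,u)$ for all $u$. By Lemma \ref{lem:ft} and uniqueness of Fourier transforms, the distribution is $f(y)\,dy$.

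\emph{Parts b) and c).} After lifting, assume $k$ is odd. Expanding (\ref{eq:dens}) gives
\[
f=\sum_{j=0}^mA_j\,(-1)^jg^{(j)}(s),\qquad A_m=\pi^{-m}J^{-m-1}|\Sigma|^{-1/2},
\]
at $y=\mu(s)+\sqrt s\,\Sigma(s)^{1/2}w$ with $|w|=1$. Each $A_j$ is a continuous function of $s$, $w$ and the derivatives of $(\mu,\Sigma)$ at $s$ up to order $m+1$. Where the system is constant, $J=1$ and $A_j=0$ for $j<m$. A small perturbation therefore keeps $J$ positive and changes each $A_j$ by a uniformly small amount. This proves c).

Also, all $A_j$ are bounded and $A_m$ is bounded away from zero. For the first family in (\ref{eq:gens}), $(-1)^jg^{(j)}=\lambda^jg$. For the second, induction gives
\[
(-1)^jg^{(j)}=\lambda^j(s_*-s)^{-2j}g\,\{1+O(1/\lambda)\}
\]
uniformly on $[0,s_*)$. In both cases $|g^{(j)}|\le C\lambda^{-1}(-1)^mg^{(m)}$ for $j<m$ and large $\lambda$, so the last term of the sum dominates. The bounds, and the choice of lift, are uniform over a compact family. This proves b). \qed

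\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

Under Assumption \ref{ass:bdd}, $Q$ is continuous and strictly increasing in $\tau$, and positively homogeneous in $u$. It satisfies $Q(1-\tau,-u)=-Q(\tau,u)$. If $|Y|\le M$, it is $M$-Lipschitz in $u$, so it extends continuously to $\tau\in[0,1]$.

Let $\mathcal P_n$ be the finite-dimensional space of homogeneous polynomials of degree $n$ in $u$. Suppose $Q+xb$ is the quantile function of a bounded response for each $x$ in an interval. Then $\int_0^1(Q+xb)^nd\tau=E[(u'Y)^n|x]$ belongs to $\mathcal P_n$.\footnote{These are the Helgason--Ludwig conditions for a Radon transform (Helgason, 1999).} Comparing powers of $x$ gives
\begin{equation}\label{eq:mom}
\int_0^1Q(\tau,u)^i\,b(\tau,u)^j\,d\tau\in\mathcal P_{i+j}\qquad\text{for all }i,j\ge0 .
\end{equation}
For $\tau<1/2$ write $F_-=F(\tau,\cdot)$, $F_+=F(1-\tau,\cdot)$ and $T_\tau(F)=F_++F_-$. If $T_\tau(Q)\in\mathcal P_1$ and $T_\tau(Q^2)\in\mathcal P_2$, then
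\[
(Q_+-Q_-)^2=2T_\tau(Q^2)-T_\tau(Q)^2
\]
is a positive definite quadratic form, and (\ref{eq:ell}) follows.

\subsection{Part a)}

It suffices to prove that $T_\tau(Q^n)\in\mathcal P_n$ for $n=1,2$. It also suffices to treat $k=2$. Indeed, the projection of $Y$ on any plane containing one of the vectors $e$ satisfies the bivariate hypotheses. The bivariate result makes $T_\tau(Q^n)$ a polynomial of degree at most $n$ on each line parallel to $e$. This holds for a basis of vectors $e$, so Lagrange interpolation shows that $T_\tau(Q^n)$ is a polynomial.

Identify $\R^2$ with $\C$, with $e$ along the real axis. The function $b$ is continuous on $[0,1]$ and satisfies $b(\tau)=b(1-\tau)$. It has bounded variation, since each coordinate is a difference of bounded monotone functions. The curve $\Gamma=b([0,1/2])$ is a graph over an interval of the real axis, so $\C\setminus\Gamma$ is connected.

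Work on the cylinder $K=\{(\tau,\omega):0\le\tau\le1,\ |\omega|=1\}$, where $\omega$ plays the role of $u$. Let $d\nu$ be $d\tau$ times arc length. Let $\mathcal A$ be the uniform closure in $C(K)$ of the complex polynomials in the three functions
\[
\omega^2,\qquad \omega Q(\tau,\omega),\qquad b(\tau)+\overline{b(\tau)}\,\omega^2=2\omega\re(\bar\omega b(\tau)).
\]
All three are invariant under $(\tau,\omega)\mapsto(1-\tau,-\omega)$. By (\ref{eq:mom}), the integral over $\tau$ of any monomial in them is a polynomial in $\omega$ with no negative powers. Therefore
\begin{equation}\label{eq:orth}
\int_K\omega^2F\,d\nu=0\qquad\text{for all }F\in\mathcal A .
\end{equation}

For $\zeta\notin\Gamma$ put $d_\zeta=\zeta-b(\tau)$ and $L_\zeta=d_\zeta+\bar d_\zeta\omega^2$. Then $L_\zeta\in\mathcal A$. Define the convex cone
\[
\mathcal C_\zeta=\{F\in\mathcal A:\ \re(F/d_\zeta)>0\text{ on }K\}.
\]
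The next lemma uses a theorem of Alexander (1971): on a rectifiable simple arc in $\C^N$, every continuous function is a uniform limit of holomorphic polynomials.

\begin{lemma}\label{lem:nonempty}
The cone $\mathcal C_\zeta$ is not empty.
\end{lemma}

\begin{proof}
The real part of $L_\zeta/d_\zeta=1+\omega^2\bar d_\zeta/d_\zeta$ is non-negative. It vanishes only on the two curves $\omega=\pm\omega_\zeta(\tau)$, where $\omega_\zeta=id_\zeta/|d_\zeta|$. Consider the path
\[
\tau\mapsto\big(\omega_\zeta(\tau)^2,\ \omega_\zeta(\tau)Q(\tau,\omega_\zeta(\tau))\big)\in\C^2,\qquad 0\le\tau\le1 .
\]

The path is injective. If $\tau$ and $t$ have the same image, then $\omega_\zeta(t)=\pm\omega_\zeta(\tau)$. With the plus sign, strict monotonicity of $Q$ gives $t=\tau$. With the minus sign it gives $t=1-\tau$, which is impossible because $\omega_\zeta(1-\tau)=\omega_\zeta(\tau)$.

The path is rectifiable. The function $\omega_\zeta$ has bounded variation. So does $Q(\tau,\omega_\zeta(\tau))$, because it becomes increasing when $M$ times the variation of $\omega_\zeta$ on $[0,\tau]$ is added.

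Alexander's theorem gives $P\in\mathcal A$ with $\re(P/d_\zeta)>0$ on the curve $\omega=\omega_\zeta(\tau)$. By invariance the same holds on the curve $\omega=-\omega_\zeta(\tau)$, and hence on a neighborhood of both curves. Outside that neighborhood $\re(L_\zeta/d_\zeta)$ is bounded away from zero. So $L_\zeta+\epsilon P\in\mathcal C_\zeta$ for small $\epsilon>0$.
\end{proof}

The next lemma is a form of Oka's continuity argument (see Stout, 2007).

\begin{lemma}\label{lem:exp}
For every $\zeta\notin\Gamma$, each element of $\mathcal C_\zeta$ is the exponential of an element of $\mathcal A$.
\end{lemma}

\begin{proof}
Suppose $F_0\in\exp\mathcal A$, $F\in\mathcal A$ and $\sup|F-F_0|<\min|F_0|$. Then $F/F_0\in\mathcal A$ is within distance less than one of the constant $1$, so its logarithmic series converges in $\mathcal A$. It follows that $\exp\mathcal A$ is open and closed in the set of elements of $\mathcal A$ with no zero on $K$.

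The cone $\mathcal C_\zeta$ is convex and its elements have no zeros. So either all or none of them lie in $\exp\mathcal A$. An element of $\mathcal C_\zeta$, which exists by Lemma \ref{lem:nonempty}, also belongs to the cones of all nearby points. The alternative is therefore the same throughout the connected set $\C\setminus\Gamma$. For large $\zeta$ the constant $\zeta$ belongs to both $\mathcal C_\zeta$ and $\exp\mathcal A$.
\end{proof}

Fix $n\in\{1,2\}$ and an integer $l\ge1$, and put $a=\omega^{2l}(\omega Q)^n$. Take $F\in\mathcal C_\zeta$ and $\epsilon>0$, so that $L_\zeta+\epsilon F\in\mathcal C_\zeta$. Let $\log d_\zeta$ be any branch that is continuous in $\tau$, and let $\Log$ be the principal branch. Then
\[
\log d_\zeta+\Log\{(L_\zeta+\epsilon F)/d_\zeta\}
\]
is a continuous logarithm of $L_\zeta+\epsilon F$. Two continuous logarithms on $K$ differ by a constant, so by Lemma \ref{lem:exp} this one lies in $\mathcal A$. By (\ref{eq:orth}) its product with $a$ integrates to zero.

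Let $\epsilon\to0$. The second term is bounded in modulus by $C+|\log\re(L_\zeta/d_\zeta)|$, which is integrable. Hence
\begin{equation}\label{eq:log}
\int_Ka\,\big\{\log d_\zeta+\Log(1+\omega^2\bar d_\zeta/d_\zeta)\big\}\,d\nu=0\qquad\text{for all }\zeta\notin\Gamma .
\end{equation}

Choose $\tau_0\in(0,1/2)$ such that $\log|\re(b(\tau_0)-b(\tau))|$ is integrable in $\tau$. By Fubini's theorem this holds for almost every value of $\re b(\tau_0)$, so such $\tau_0$ are dense. Apply (\ref{eq:log}) at $\zeta_\pm=b(\tau_0)\pm it$, subtract, and let $t\downarrow0$.

For $\tau\notin\{\tau_0,1-\tau_0\}$, the two ratios $\bar d_{\zeta_\pm}/d_{\zeta_\pm}$ have the same limit. Rotations act continuously and isometrically on $L^1$ of the circle, so the $\Log$ terms cancel in the limit. The terms $\log|d_{\zeta_\pm}|$ cancel by dominated convergence.

The argument of $d_{\zeta_+}$ can be taken in $(-\pi/2,3\pi/2)$, and that of $d_{\zeta_-}$ in $(-3\pi/2,\pi/2)$. Their difference tends to $2\pi$ where $\re b(\tau)>\re b(\tau_0)$, and to zero where $\re b(\tau)<\re b(\tau_0)$. Thus $a$ integrates to zero over $\{\re b(\tau)>\re b(\tau_0)\}$. It also integrates to zero over $K$. By monotonicity of $\re b$,
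\[
\int_0^{\tau_0}\int_{|\omega|=1}\omega^{2l+n}\,T_\tau(Q^n)(\omega)\,|d\omega|\,d\tau=0
\]
for a dense set of $\tau_0$. The inner integral is continuous in $\tau$, so it vanishes for every $\tau$ and every $l\ge1$.

The function $T_\tau(Q^n)$ is real and has parity $(-1)^n$ in $\omega$. Its Fourier series therefore contains only the frequencies $-n,-n+2,\dots,n$. This says that $T_\tau(Q^n)\in\mathcal P_n$. \qed

\subsection{Part b)}

\begin{lemma}\label{lem:alg}
Let $Q_\pm$ and $b_\pm$ be continuous and positively homogeneous of degree one on $\R^k$. Suppose $Q_+>Q_-$ away from the origin, $b_-(u)=-b_+(-u)$ and $b_+\not\equiv0$. Write $T$ for the sum over the two signs, and suppose $T(Q^ib^j)$ is a polynomial for all $i\ge0$ and $j\ge2$. Then
\[
Q_\pm=u'\mu\pm\|u\|_S,\qquad b_\pm=u'\nu\pm\kappa\|u\|_S
\]
for some vectors $\mu,\nu$, a positive definite $S$ and a real $\kappa$.
\end{lemma}

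\begin{proof}
Suppose first that $b_+b_-\equiv0$. Then $T(b^2)^3=T(b^3)^2$, and unique factorization gives $T(b^2)=\ell^2$ for a nonzero linear form $\ell$. On the connected set $\{\ell>0\}$ exactly one of $b_\pm$ is nonzero, and it is always the same one. On $\{\ell<0\}$ it is the other one. So $T(Qb^2)/\ell^2$ equals $Q_+$ on one side of $\{\ell=0\}$ and $Q_-$ on the other. This ratio is locally bounded, so it is a polynomial. Continuity gives $Q_+=Q_-$ on $\{\ell=0\}$, a contradiction because $k\ge2$.

Hence $b_+b_-\not\equiv0$. Let $F_\pm=Q_\pm+tb_\pm+\ell$, where $\ell$ is any linear form and $t$ is small enough that $F_+>F_-$ away from the origin. Each $p_i=T(F^ib^2)$ is a polynomial, and
\[
p_ip_{i+2}-p_{i+1}^2=(b_+b_-)^2(F_+-F_-)^2\,(F_+F_-)^i .
\]
Thus $F_+F_-$ is a rational function, and all powers of its reduced denominator divide one nonzero polynomial. So $F_+F_-$ is a polynomial.

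Comparing a general $\ell$ with $\ell=0$ shows that $\ell\,T(Q+tb)$ is a polynomial for every $\ell$. Taking two independent forms shows that $T(Q+tb)$ is linear. Hence $T(Q)$ and $T(b)$ are linear.

Put $\Delta_Q=Q_+-Q_-$ and $\Delta_b=b_+-b_-$. Then $(\Delta_Q+t\Delta_b)^2=T(F)^2-4F_+F_-$ is a quadratic form for all small $t$. So $\Delta_Q^2$, $\Delta_Q\Delta_b$ and $\Delta_b^2$ are quadratic forms. The first is positive definite and hence irreducible over $\R$. It divides $(\Delta_Q\Delta_b)^2$, so it divides $\Delta_Q\Delta_b$. Therefore $\Delta_b=\kappa\Delta_Q$.
\end{proof}

A free slope inherits continuity, homogeneity and the symmetry $b(1-\tau,-u)=-b(\tau,u)$ from the quantile functions, for $\tau\ne1/2$. Apply (\ref{eq:mom}) to the slope $\psi b$. For $j\ge1$ this gives $\int_0^{1/2}\psi^j\,T_\tau(Q^ib^j)\,d\tau\in\mathcal P_{i+j}$. Let $\psi^j$ approach a point mass at $\tau$. Since $\mathcal P_{i+j}$ is closed, it contains $T_\tau(Q^ib^j)$. Lemma \ref{lem:alg} completes the proof. \qed

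\subsection{The role of the tails}\label{app:tails}

Take the spherical Cauchy baseline and any homogeneous slope that is smooth for $u\ne0$ and satisfies $b(1-\tau,-u)=-b(\tau,u)$. For $\psi\in\Psi$ and small $x$, the function $Q+x\psi b$ defines a distribution function in each unit direction $u$. It differs from the Cauchy one by a smooth, compactly supported function $H(u,t)$ whose derivatives are all $O(x)$.

The implied characteristic function changes by $\phi(ru)=-ir\int e^{irt}H(u,t)\,dt$ for $r>0$. For every multi-index $\alpha$ and every $N$,
\[
|\partial^\alpha\phi(\xi)|\le C_{\alpha,N}|x|\,|\xi|^{1-|\alpha|}(1+|\xi|)^{-N}.
\]
A dyadic decomposition in $\xi$ bounds the inverse Fourier transform, which is real, by $C|x|(1+|y|)^{-k-1}$. For small $x$ this is less than the Cauchy density. So $Q+x\psi b$ comes from a distribution, and Theorem \ref{thm:rigid}b fails if boundedness is simply dropped.

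\section{Proof of Theorem \ref{thm:hps}}

Write $\bar y(x)=E[Y|x]$. The minimum over $a$ is attained at $Q(\tau,c|x)$, and
\begin{equation}\label{eq:Lam}
\Lambda_\tau(c|x)=\tau c'\bar y(x)-\int_0^\tau Q(t,c|x)\,dt .
\end{equation}
For $c\ne0$ this function is positive, convex and positively homogeneous in $c$. It is differentiable in $c$ because $Y$ has a density. By Euler's identity, a vector $c$ with $c'u=1$ minimizes it under that constraint if and only if $\nabla\log\Lambda_\tau(c|x)=u$. Also $\Lambda_{1-\tau}(c|x)=\Lambda_\tau(-c|x)$.

\emph{Part a).} Suppose the model is correctly specified. Given $c\ne0$, rescale it so that $u=\nabla\log\Lambda_\tau(c|0)$ is a unit vector. Then $c'u=1$, and $c$ is the minimizer for $u$ at $x=0$, hence at every $x$. So $\nabla\log\Lambda_\tau(\cdot|x)=\nabla\log\Lambda_\tau(\cdot|0)$ on the connected set $\R^k\setminus\{0\}$, and the ratio of the two functions does not depend on $c$.

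The same argument shows that $Q(\tau,c|x)$ is the intercept of a directional quantile, so it is affine in $x$. Then $\bar y(x)$ is affine, and by (\ref{eq:Lam}) so is the ratio.

Conversely, under the stated conditions the minimizing $c$ does not depend on $x$. The intercept $Q(\tau,c|x)=c'\bar y(x)-\partial_\tau\Lambda_\tau(c|x)$ is affine in $x$.

\emph{Part b).} Write $\Lambda_\tau(c)=\Lambda_\tau(c|0)$. After $\bar y(x)-\bar y(0)$ is subtracted from $Y$, the model with coefficient $\gamma$ has quantiles
\begin{equation}\label{eq:hpsq}
Q(\tau,c)-x\,\partial_\tau\{\gamma(\tau)\Lambda_\tau(c)\}.
\end{equation}
Fix $j\ge2$. Choose a smooth periodic function $\phi$ such that $\dot\phi^{\,j}$ has nonzero mean. For $\psi\in\Psi$, put $\gamma(\tau)=N^{-1}\psi(\tau)\phi(N\tau)$ on $(0,1/2)$ and extend it symmetrically. Up to $O(1/N)$, the slope in (\ref{eq:hpsq}) equals $\psi(\tau)\dot\phi(N\tau)b_-$ at level $\tau$ and $\psi(\tau)\dot\phi(N\tau)b_+$ at level $1-\tau$, where
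\[
b_-(c)=-\Lambda_\tau(c),\qquad b_+(c)=\Lambda_\tau(-c).
\]
Apply (\ref{eq:mom}) and let $N\to\infty$. Periodic averaging gives $\int_0^{1/2}\psi^j\,T_\tau(Q^ib^j)\,d\tau\in\mathcal P_{i+j}$. As before, $T_\tau(Q^ib^j)\in\mathcal P_{i+j}$ for each $\tau<1/2$.

Lemma \ref{lem:alg} now gives (\ref{eq:ell}), together with
\[
W_\tau(c):=\tfrac12\{\Lambda_\tau(c)+\Lambda_\tau(-c)\}=\kappa_\tau\|c\|_{S_\tau},\qquad\kappa_\tau>0 .
\]
By (\ref{eq:Lam}) and (\ref{eq:ell}), $\partial_\tau W_\tau(c)=\|c\|_{S_\tau}$. So $\partial_\tau\log W_\tau(c)=1/\kappa_\tau$ does not depend on $c$. The functions $W_\tau$ are therefore proportional to each other, and so are the matrices $S_\tau$.

\emph{Part c).} Let $\Sigma_0$ be the common matrix. For $\tau<1/2$, (\ref{eq:Lam}) gives $\Lambda_\tau(c)=c'v_\tau+w_\tau\|c\|_{\Sigma_0}$, with $v_\tau$ and $w_\tau$ smooth in $\tau$. So (\ref{eq:hpsq}) changes only the centers and radii. It does so by $x$ times smooth functions with compact support in $0<s<s_*$.

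By Theorem \ref{thm:exist}c, (\ref{eq:hpsq}) is the quantile function of a strictly admissible system for small $x$. Integrating over $\tau$ shows that the mean is constant in $x$ and that $\Lambda_\tau(c|x)=(1+x\gamma(\tau))\Lambda_\tau(c)$. Part a) applies. \qed

\section{Proof of Theorem \ref{thm:bvm}}

The density $f_\theta(y|x)$ is positive and jointly smooth. For even $k$, smoothness follows by using one lift for all $(x,\theta)$. By (\ref{eq:dens}), outside a fixed compact set of $y$ it is the normal density with mean $\mu(R)$ and covariance $\Sigma(R)/(2\lambda)$. The information is therefore finite and continuous in $\theta$, and the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

Suppose $h'Ih=0$. Then $h'\partial_\theta f_\theta(y|x)=0$ at $\theta_0$ for all $y$ and all $x\in\mathcal X$. Differentiate the identity
\[
\Pr\nolimits_\theta\big(u'Y\le q_\theta(z,u|x)\,\big|\,x\big)=\Pr(Z\le z)
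\]
in the direction $h$. Since $u'Y$ has a positive density, $h'\partial_\theta q_{\theta_0}\equiv0$, and so $h=0$.

The model is identified and continuous in total variation on the compact set $\Theta$, so it admits uniformly consistent tests (van der Vaart, 1998, Lemma 10.6). Theorem 10.1 of the same book assumes differentiability in quadratic mean, nonsingular information, such tests, and a prior density that is continuous and positive at $\theta_0$. It concludes that the total variation distance between the posterior of $\sqrt n(\theta-\theta_0)$ and $N(\Delta_n,I^{-1})$ tends to zero in probability, where $\Delta_n$ converges in law to $N(0,I^{-1})$. Hence $\sqrt n(\hat\theta-\theta_0)-\Delta_n\to0$ in probability, which gives the posterior limit.

The map $\theta\mapsto q_\theta$ is continuously differentiable for $\|\cdot\|_*$, and $h\mapsto\|h'\partial_\theta q_{\theta_0}\|_*$ is a norm. The posterior law of $\sqrt n\|q_\theta-q_{\hat\theta}\|_*$ and the sampling law of $\sqrt n\|q_{\theta_0}-q_{\hat\theta}\|_*$ both converge to the law of this norm at $h\sim N(0,I^{-1})$. That law has a continuous, strictly increasing distribution function on $(0,\infty)$. The coverage statement follows. \qed

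\section{Proof of Proposition \ref{prop:child}}

Take $g(s)=(2\pi)^{-1/2}e^{-s/2}$, the identity matrix for $\Sigma$, and the center $x\beta(s)(1,1)'$. Here $\beta$ is smooth, positive and eventually constant. The baseline is standard normal and strictly admissible, so Theorem \ref{thm:exist}c applies for small $x$. The claims about contours and quantiles follow from (\ref{eq:model}).

Put $h=\beta g$ and $V(t)=-\pi^{-1}\int_t^\infty\dot h(s)(s-t)^{-1/2}ds$. By (\ref{eq:dens2}) and Lemma \ref{lem:ft}, with $h$ in place of $g$, the function $V(|y|^2)$ has Fourier transform $\int h(z^2)e^{iz|u|}dz$. In particular, $\int_\R V(c^2+t^2)\,dt=h(c^2)$. Differentiating Lemma \ref{lem:ft} in $x$ shows that $\partial_xf=-(\partial_{y_1}+\partial_{y_2})V(|y|^2)$ at $x=0$.

The derivative of the passing probability at $x=0$ is therefore
\[
2\int_{-c}^\infty V(c^2+t^2)\,dt=2h(c^2)-2\int_c^\infty V(c^2+t^2)\,dt .
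\]
Put $\varphi(s)=\arccos(c/\sqrt{s-c^2})$, which is strictly increasing for $s\ge2c^2$ and vanishes at $2c^2$. Fubini's theorem and integration by parts give
\[
\int_c^\infty V(c^2+t^2)\,dt=-\frac1\pi\int_{2c^2}^\infty\dot h\,\varphi\,ds=\frac1\pi\int_{2c^2}^\infty h\,d\varphi>0 .
\]
This quantity depends only on the values of $\beta$ on $[2c^2,\infty)$. Fix those values and take $\beta(c^2)$ small. The derivative is then negative. \qed

\end{document}
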